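# Head approximation for sums of histograms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much of a sum of histograms can be captured by a single histogram. In the plane, the answer is a staircase. If the summands have $k$ pieces and the single histogram has $k^{1+\varepsilon}$, then the worst-case fraction of captured energy tends to exactly $1/\lceil 1/\varepsilon\rceil$, except possibly at the jumps. With $O(k)$ pieces the fraction is $\Theta(\log\log k/\log k)$, which disproves a conjecture of Hegde, Indyk, and Schmidt already for two summands. We also prove tight bounds in every fixed dimension. Finally, we show that the planar obstruction is mostly due to the disjointness of the output rectangles: $O(k(\log\log k)^2)$ tensor-product Haar coefficients give a constant-factor head projection in linear time.

## 1 Introduction

Iterative algorithms for structured recovery work with a residual, the difference between the unknown vector and the current estimate. For sparse vectors and low-rank matrices, the residual is again sparse or of low rank, with twice the parameter. Histograms behave differently, since overlaying $k$ rows with $k$ columns produces $k^2$ cells.

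Hegde, Indyk, and Schmidt [4] met this obstacle when they applied their recovery algorithm AS-IHT to 2D histograms. The algorithm only has to capture a constant fraction of the residual, and they conjectured that one histogram with $O(k)$ pieces can always do so. Rows and columns are consistent with this, because their sum splits into two orthogonal histograms.

The difficulty is cancellation. Two histograms can agree almost everywhere, so that their difference resembles neither of them. This raises a question that appears not to have been studied: *What fraction of a sum of $k$-histograms can a $K$-histogram always capture, and is a sum of two histograms any easier than an arbitrary combination of $k$ overlapping rectangles?* Our answer has three parts:

1. We find the exact limiting trade-off in the plane for $K=k^{1+\varepsilon}$. Here two histograms are just as hard as arbitrary overlapping rectangles. Up to constant factors, the same is true in every fixed dimension.

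2. We find the order of the planar trade-off for all $K\ge k$. The conjecture of [4] is false. For $K=O(k)$, a bounded number of summands is easier than arbitrary overlap by a factor $\Theta(\log\log k)$.

3. We give a linear-time head projection for sums of histograms whose output is not required to be a small histogram. It can replace the conjecture in the analysis of AS-IHT.

**Outline of the paper.** Section 2 states our results. Section 3 constructs the planar counterexample, and Section 4 derives the positive results from two decompositions. The remaining proofs are in Appendices A and B.

## 2 Our contributions

We consider real arrays on the grid $[d_1]^\gamma$, which has $d=d_1^\gamma$ points. A *$k$-histogram* is an array that is constant on each part of a partition of the grid into at most $k$ axis-aligned boxes. Each partition defines a subspace, and $\mathbb U_k$ is the set of these subspaces. The model $\oplus^c\mathbb U_k$ consists of all sums of $c$ of them. For any set $\mathbb U$ of subspaces, put
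$$\|P_{\mathbb U}b\|=\max_{U\in\mathbb U}\|P_Ub\|=\max_{U\in\mathbb U}\ \max_{0\ne h\in U}\frac{\langle b,h\rangle}{\|h\|}.$$
As in [4], a *$(c_{\mathcal H},\mathbb U,\mathbb U_{\mathcal H})$-approximate head projection* maps each $b$ to some $U\in\mathbb U_{\mathcal H}$ with $\|P_Ub\|\ge c_{\mathcal H}\|P_{\mathbb U}b\|$.

**Definition 1** (Head ratio)**.** *Let*
$$\rho_c(k,K)=\inf\ \frac{\|P_{\mathbb U_K}b\|^2}{\|P_{\oplus^c\mathbb U_k}b\|^2},$$
*where the infimum ranges over all $d_1$ and all $b$ with nonzero denominator.*

Thus $\sqrt{\rho_c(k,K)}$ is the best ratio of any head projection from $\oplus^c\mathbb U_k$ into $\mathbb U_K$, regardless of running time. The head ratio is at most 1, nondecreasing in $K$, and nonincreasing in $c$ and $k$. Conjecture 1 of [4] asserts that $\rho_c(k,O(k))=\Omega(1)$ when $\gamma=2$ and $c$ is fixed.

Throughout, $k$ is sufficiently large, and implied constants may depend on $c$ and $\gamma$.

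### 2.1 The trade-off in the plane

**Theorem 2.** *Let $\gamma=2$, and fix integers $c\ge2$ and $m\ge1$. There is a constant $C$ such that*

*(a) $\rho_c(k,K)\ge 1/m$ for $K\ge Ck^{1+1/m}$, and*

*(b) $\rho_c(k,K)\le \frac1{m+1}+CK/k^{1+1/m}$ for $K\ge k$.*

*In particular, if $0<\varepsilon<1$ and $1/\varepsilon$ is not an integer, then*
$$\lim_{k\to\infty}\rho_c(k,k^{1+\varepsilon})=\frac1{\lceil1/\varepsilon\rceil}.$$

For example, $k^{1.51}$ pieces capture one half, and $k^{1.99}$ pieces do no better in the limit. The next result covers the range of the conjecture.

**Theorem 3.** *Let $\gamma=2$ and fix $c\ge2$. For $1\le t\le k$,*
$$\rho_c(k,tk)=\Theta\!\left(\frac{\log t+\log\log k}{\log k}\right).$$
*The upper bound already holds on grids of size $d=k^{O(1)}$.*

The positive bounds are algorithmic. Theorem 8 of [4] gives a $(1-\varepsilon,\mathbb U_K,\mathbb U_{O(K)})$-approximate head projection in almost linear time, and our bounds quantify its performance against sums.

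### 2.2 Higher dimensions

Each additional dimension costs another logarithmic factor, and two summands still suffice to force the full loss.

**Theorem 4.** *Fix $\gamma\ge2$ and $c\ge2$. For $\log k\le t\le k$,*
$$\rho_c(k,tk)=\Theta\!\left(\Big(\frac{\log t}{\log k}\Big)^{\gamma-1}\right).$$

The lower bounds in Theorems 2 and 4 hold against arbitrary linear combinations of $ck$ boxes. For $\gamma\ge3$, we do not determine the order when $t<\log k$.

### 2.3 A linear-time head projection

Let $\gamma=2$ and let $d_1$ be a power of two. The *tensor-product Haar basis* consists of all products $\psi(x)\psi'(y)$ of orthonormal one-dimensional Haar functions, including the constant one. Let $\mathbb W_K$ be the set of subspaces spanned by at most $K$ of its elements.

**Theorem 5.** *Fix $c$ and let $0<\varepsilon<1$. For some $K=O(\varepsilon^{-2}k(\log\log k)^2)$, keeping the $K$ largest tensor-product Haar coefficients is a $(1-\varepsilon,\oplus^c\mathbb U_k,\mathbb W_K)$-approximate head projection. It runs in time $O(d)$.*

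By Corollary 15 of [4], AS-IHT recovers a $k$-histogram $\theta^*$ from $X\theta^*+e$ with error $O(\|e\|)$ under three conditions:

- a constant-factor tail projection into a model $\mathbb U_{\mathcal T}$;
- a head projection from $\mathbb U_k\oplus\mathbb U_{\mathcal T}$ into $\mathbb U_{\mathcal H}$, with ratio close enough to 1;
- a small restricted isometry constant of $X$ on $\mathbb U_k\oplus\mathbb U_{\mathcal T}\oplus\mathbb U_{\mathcal H}$.

Theorem 7 of [4] supplies the first with $\mathbb U_{\mathcal T}=\mathbb U_{O(k)}$, and Theorem 5 supplies the second. The third then involves $d^{O(K)}$ subspaces of dimension $O(K)$, so $O(k(\log\log k)^2\log d)$ Gaussian measurements suffice.

We do not know whether the factor $(\log\log k)^2$ in Theorem 5 can be removed. Both Theorem 3 and Theorem 5 do require a bound on the overlap.

**Proposition 6.** *For every power of two $N\ge4$, there is a linear combination $h\neq0$ of $N$ rectangles such that every rectangle $R$ satisfies*
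$$\frac{\langle h,1_R\rangle^2}{|R|}=O\!\left(\frac{\|h\|^2}{N\log N}\right).$$
*Hence a $K$-histogram, or a set of $K$ Haar coefficients, captures only an $O(K/(N\log N))$ fraction of $\|h\|^2$.*

### 2.4 Related work

Approximate head and tail projections were developed in [3, 4]. We know of no earlier progress on the conjecture. The exact overlay of two regression trees is a standard tool (see, e.g., [2]). Tan, Agarwal, and Yu [7] prove statistical lower bounds for fitting one tree to an additive model, but additive functions of two variables cannot force a head ratio below $1/2$. Lind and Petrushev [5] control cancellation between splines on non-nested partitions. They assume pieces of bounded eccentricity, which excludes the long thin rectangles that matter here.

Lemma 9 is an orthogonal version of the classical multilevel decomposition for range searching [1], and we claim no novelty for its technique. Proposition 6 uses a signed van der Corput set. Its energy is spread over rectangle shapes as in Roth's discrepancy bound [6]. Our main new ingredients are the cancellation constructions and the decomposition in Proposition 10.

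## 3 Two histograms that cancel

We build an array whose energy is divided equally among many layers of boxes. Boxes from different layers cross each other along thin strips, so a small histogram cannot follow several layers in the same place. We then write this array as a sum of only two histograms.

**Combs.** Fix integers $s\ge2$ and $M\ge1$, a multiple $A$ of $s$, and powers $W_0>W_1>\dots>W_M=1$ of $A$. A *node of depth $M$* is a single coordinate. A *node of depth $i<M$* is an interval made of $s$ consecutive pairs, each consisting of a *gap* of length $W_i/s$ followed by a node of depth $i+1$. Every axis of our grid is a node of depth 0.

For a coordinate $x$, let $a(x)$ be the depth of the deepest node containing it. There are $s^i$ nodes of depth $i$, and each contains exactly $W_i$ coordinates with $a(x)=i$. We apply $a$ to grid points coordinatewise. Let $\mu$ be the uniform probability measure on the points with $a=(M,\dots,M)$.

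A set $\Sigma\subseteq\{0,\dots,M\}^\gamma$ is *$(\ell,V)$-balanced* if every $u\in\Sigma$ has $\sum_ju_j=\ell$ and $\prod_jW_{u_j}=V$. Each *layer* $\{a=u\}$ with $u\in\Sigma$ then contains $s^\ell V$ points. A point $x$ is *light* if $\prod_jW_{a(x_j)}<V$. There are at most $(M+1)^\gamma s^{\gamma M}V/A$ light points, which is negligible compared to $V$ when $A$ is large.

The following lemma, proved in Appendix A.1, shows that all layers compete for the same measure $\mu$.

**Lemma 7.** *Let $\Sigma$ be $(\ell,V)$-balanced and let $A\ge(3|\Sigma|s^2)^4$. If $|b|\le1$ and $b$ is supported on $\{a\in\Sigma\}$, then every box $R$ satisfies*
$$\frac{\langle b,1_R\rangle^2}{|R|}\le V\left(\min\{1,s^\ell\mu(R)\}+\frac{\gamma+1}{s}\right).$$

**Corollary 8.** *In this setting, let $\ell=M$ and let $b$ be the indicator of $\{a\in\Sigma\}$. Suppose that a sum $h$ of two $k$-histograms equals $b$ outside the light points, and that $\|h-b\|^2\le\|b\|^2/s$. Then*
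$$\rho_2(k,K)\le\frac{1+1/s}{|\Sigma|}\left(1+\frac{(\gamma+1)K}{s^{M+1}}\right).\tag{1}$$

*Proof.* Summing Lemma 7 over the boxes of a partition gives $\|P_{\mathbb U_K}b\|^2\le V(s^M+(\gamma+1)K/s)$. Since $b$ and $h-b$ have disjoint supports, $\langle b,h\rangle^2/\|h\|^2\ge\|b\|^2/(1+1/s)$. Finally, $\|b\|^2=|\Sigma|s^MV$. □

**The planar example.** Take $\gamma=2$, $A=(3(M+1)s^2)^4$, $W_i=A^{M-i}$, and $\Sigma=\{(i,M-i):0\le i\le M\}$. Then $d_1\le2A^M$. Let $\chi$ be the indicator of $\{a(x)+a(y)\ge M-1\}$, and define
$$f(x,y)=(a(x)-M+1)\,\chi(x,y),\qquad g(x,y)=a(y)\,\chi(x,y).$$
Their sum is
$$h(x,y)=\max\{a(x)+a(y)-M+1,\ 0\}.$$
In particular, $f$ and $g$ cancel on the large set where $a(x)+a(y)=M-1$.

The array $h$ equals $b$ outside the light points. For $\delta\ge1$, at most $\|b\|^2(s/A)^\delta$ points have $a(x)+a(y)=M+\delta$. Therefore
$$\|h-b\|^2\le(M+1)^2\,\frac{2s}{A}\,\|b\|^2\le\frac{\|b\|^2}{s}.$$

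To count the pieces of $f$, cut the $x$-axis into its gaps and its nodes of depth $M$. There are $s^{i+1}$ gaps on which $a=i<M$. Above such a gap, $f$ is a multiple of the indicator of the $s^{M-1-i}$ nodes of depth $M-1-i$. The last node ends at the edge of the grid, so this strip needs at most $2s^{M-1-i}$ pieces. Above each of the $s^M$ nodes of depth $M$, the array $f$ is constant. Hence $f$ has at most $(2M+1)s^M$ pieces. The same count applies to $g$ with the axes exchanged.

*Proof of Theorem 2(b).* Set $M=m$ and $s=\lfloor(k/(2m+1))^{1/m}\rfloor$. Then (1) applies with $|\Sigma|=m+1$ and $s^{m+1}=\Theta(k^{1+1/m})$. Since $K\ge k$, we also have $1/s=O(K/k^{1+1/m})$. □

The upper bounds in Theorems 3 and 4 also follow from (1); see Appendices A.2 and A.3.

## 4 Decomposing a sum of histograms

Our first decomposition makes no assumption on the overlap.

**Lemma 9.** *Let $h$ be a linear combination of $N$ boxes in dimension $\gamma$, and let $s,m$ be positive integers with $s^m\ge2N+1$. Then $h$ is a sum of $m^{\gamma-1}$ pairwise orthogonal histograms, each with at most $(3s)^{\gamma-1}(2N+1)$ pieces.*

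*Proof.* We use induction on $\gamma$, the case $\gamma=1$ being immediate. The ends of the boxes cut the first axis into at most $2N+1$ intervals. Make these the leaves, all at depth $m$, of an ordered tree with arity at most $s$. Let $\Pi_j$ average the first coordinate over the intervals at depth $j$. Put $\Delta_1=\Pi_1$ and $\Delta_j=\Pi_j-\Pi_{j-1}$ for $j>1$. Then $h=\sum_j\Delta_jh$ is an orthogonal decomposition.

For an interval $I$ at depth $j-1$, let $N_I$ count the boxes contributing to $\Delta_jh$ above $I$. If $j>1$, such a box has an end strictly inside $I$. Thus $\sum_IN_I\le2N$ for every $j$.

Above each child of $I$, the array $\Delta_jh$ is a combination of $N_I$ boxes in the remaining $\gamma-1$ coordinates. Decompose it by induction, number the parts, and join parts with equal numbers across all children. This splits $\Delta_jh$ into $m^{\gamma-2}$ orthogonal histograms with at most
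$$\sum_Is(3s)^{\gamma-2}(2N_I+1)\le(3s)^{\gamma-1}(2N+1)$$
pieces each. □

If $h=h_1+\dots+h_L$ with orthogonal $K$-histograms $h_i$, then
$$\langle b,h\rangle\le\|P_{\mathbb U_K}b\|\sum_i\|h_i\|\le\sqrt L\,\|P_{\mathbb U_K}b\|\,\|h\|.$$
Taking $N=ck$ and $s=\lceil(2N+1)^{1/m}\rceil$ proves Theorem 2(a). Taking $s=\lfloor\frac13(t/(3c))^{1/(\gamma-1)}\rfloor$ and $m=\lceil\log_s(2N+1)\rceil$ proves the lower bound in Theorem 4, and that in Theorem 3 for $t\ge\log k$.

For smaller $t$, we use the fact that each point lies in at most $c$ of the rectangles. Let $\operatorname{size}(v)$ be the least number of *disjoint* rectangles of which $v$ is a linear combination. Appendix B proves the following.

**Proposition 10.** *Let $h$ be a sum of $c$ planar $k$-histograms and let $T=\lceil\frac14\log_2\log_2k\rceil$. There is a complete binary tree with generations $0,\dots,r_0$, where $2^{r_0}=O(\log k/\log\log k)$, and a representation by random arrays*
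$$h=h_0+\mathbb E\Big[\sum_{\text{nodes }\beta}u_\beta+\sum_{\text{leaves }\beta}v_\beta\Big]$$
*with the following properties.*

1. *$\operatorname{size}(h_0)=O(k)$ and $\|h_0\|\le\|h\|$.*
2. *In each generation, $\mathbb E\sum\operatorname{size}(u_\beta)=O(k)$ and $\mathbb E\sum\|u_\beta\|^2\le8\|h\|^2$.*
3. *$\mathbb E\sum\operatorname{size}(v_\beta)=O(4^Tk)$ and $\mathbb E\sum\|v_\beta\|^2\le2\|h\|^2$.*
4. *Each $v_\beta$ is a sum of $T$ orthogonal arrays. Over all leaves, these arrays have expected total size $O(Tk)$.*

*Proof of the remaining lower bound in Theorem 3.* It suffices to treat $t=1$. Put $\omega=\|P_{\mathbb U_k}b\|$. Any $p$ disjoint rectangles extend to a tiling with at most $4p+1$ pieces, obtained by prolonging their vertical sides until they hit a rectangle or the boundary. Splitting the rectangles of an array $v$ into groups of $\lfloor(k-1)/4\rfloor$ therefore gives
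$$\langle b,v\rangle\le O(\omega)\sqrt{1+\operatorname{size}(v)/k}\;\|v\|.$$
Apply this to every term in Proposition 10. By Cauchy–Schwarz, generation $r$ contributes $O(2^{r/2})\,\omega\|h\|$, and the arrays $v_\beta$ contribute $O(\sqrt{2^{r_0}+4^T})\,\omega\|h\|$. Since $4^T=O(\sqrt{\log k})$, we obtain
$$\langle b,h\rangle\le O\big(\sqrt{\log k/\log\log k}\big)\,\omega\|h\|.\qquad\square$$

*Proof of Theorem 5.* Let $|v|_1$ be the $\ell_1$-norm of the Haar coefficients of $v$. For an interval $J$, at most two nonconstant Haar functions of each support length $\lambda$ have nonzero inner product with $1_J$. Each such inner product is at most $\min\{\lambda,|J|\}/\sqrt\lambda$ in absolute value, and the constant function contributes at most $\sqrt{|J|}$. Summing over dyadic $\lambda$ and taking products gives $|1_R|_1=O(\sqrt{|R|})$ for every rectangle $R$. Consequently,
$$|v|_1\le O\big(\sqrt{\operatorname{size}(v)}\big)\|v\|.$$
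Proposition 10 and Cauchy–Schwarz now show that every sum $h$ of $c$ $k$-histograms satisfies
$$|h|_1\le O\big((r_0+\sqrt T)\sqrt k\big)\|h\|\le\sqrt L\,\|h\|,\qquad L=O(k(\log\log k)^2).$$

Let $b'$ retain the $K=\lceil L/\varepsilon^2\rceil$ largest coefficients of $b$. Every other coefficient has absolute value at most $\|b'\|/\sqrt K$, so
$$\langle b,h\rangle\le\|b'\|\|h\|+\frac{\|b'\|}{\sqrt K}|h|_1\le(1+\varepsilon)\|b'\|\|h\|.$$
The transform along rows and columns takes time $O(d)$, as does the selection. □

## A Proofs for the counterexamples

### A.1 The energy captured by one box

*Proof of Lemma 7.* Put $\eta=sA^{-1/4}\le1/(3|\Sigma|s)$. For an interval $J$, define
$$\kappa_i(J)=\frac{|\{x\in J:a(x)=i\}|}{\sqrt{|J|\,W_i}},$$
and let $i(J)$ be the least $i$ with $W_i\le\sqrt A\,|J|$. The interval $J$ meets at most one node of depth $i(J)$. Indeed, if $i(J)>0$, any two such nodes are separated by a gap of length $W_{i(J)-1}/s>|J|$. We distinguish three cases.

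- If $i<i(J)$, then $\kappa_i(J)^2\le|J|/W_i<A^{-1/2}$, so $\kappa_i(J)\le\eta$.

- If $i=i(J)+\delta$ with $\delta\ge1$, then $J$ has at most $s^\delta W_i$ coordinates with $a=i$. Also $W_i\le A^{1/2-\delta}|J|\le A^{-\delta/2}|J|$. Hence $\kappa_i(J)\le\eta^\delta\le\eta$.

- If $i=i(J)$, then $\kappa_i(J)^2\le\phi(J)\le1$, where $\phi(J)=|\{x\in J:a(x)=i\}|/W_i$.

Let $\mu_1$ be the one-dimensional marginal of $\mu$. We claim that
$$\phi(J)\le s^{i(J)}\mu_1(J)+1/s.\tag{2}$$
This is immediate if $i(J)=M$. Otherwise, suppose $J$ meets $r$ gaps on which $a=i(J)$. Then $\phi(J)\le r/s$, and $J$ contains at least $r-1$ nodes of depth $i(J)+1$, each of measure $s^{-i(J)-1}$. This proves (2).

For $R=J_1\times\dots\times J_\gamma$, we have
$$\frac{|\langle b,1_R\rangle|}{\sqrt{V|R|}}\le\sum_{u\in\Sigma}\prod_j\kappa_{u_j}(J_j).$$
Every term is at most $\eta$, except possibly the term $z$ belonging to $u=(i(J_1),\dots,i(J_\gamma))$. Set $z=0$ if this vector is not in $\Sigma$. Otherwise $z\le1$, and (2) gives
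$$z^2\le\prod_j\phi(J_j)\le\prod_j\max\{\phi(J_j)-1/s,\,0\}+\frac\gamma s\le s^\ell\mu(R)+\frac\gamma s.$$
The lemma follows from $(z+|\Sigma|\eta)^2\le z^2+1/s$. □

### A.2 Two histograms in any dimension

We write each layer, up to light points, as an alternating sum of $\gamma$ families of boxes. The even families will form one histogram and the odd families another.

Let $M=\gamma Q$ with $Q\ge\gamma$, and put
$$\lambda(i)=i+\gamma^2\lceil i/\gamma\rceil,\qquad W_i=A^{\lambda(M)-\lambda(i)}.$$
Let $n$ range over the vectors of $\gamma$ positive integers with sum $Q$, and let $\Sigma$ consist of the vectors $\gamma n$. This set is balanced with $\ell=M$, and $|\Sigma|=\binom{Q-1}{\gamma-1}=\Theta(M^{\gamma-1})$.

For $1\le r<Q$, define three subsets of an axis:
$$Z_r=\{\gamma(r-1)<a<\gamma r\},\qquad G_r=\{a=\gamma r\},\qquad D_r=\{a>\gamma r\}.$$
For $1\le l\le\gamma$, let
$$Y_l(n)=G_{n_1}\times\dots\times G_{n_l}\times Z_{n_{l+1}}\times\dots\times Z_{n_\gamma}.$$
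Obtain $B_l(n)$ from $Y_l(n)$ by enlarging the $l$-th factor to $G_{n_1}\cup D_{n_1}$ if $l=1$, and to $Z_{n_l}\cup G_{n_l}\cup D_{n_l}$ if $l\ge2$. Define
$$h=\sum_n\sum_{l=1}^\gamma(-1)^{\gamma-l}\,1_{B_l(n)}.$$

**Cancellation.** A point of $B_l(n)$ with $x_l\in D_{n_l}$ is light. Indeed, $\lambda(a(x_l))>\lambda(\gamma n_l)+\gamma^2$, while $\lambda(a(x_j))\ge\lambda(\gamma n_j)-(\gamma-1)$ for $j\ne l$. Outside the light points, we therefore have
$$1_{B_1(n)}=1_{Y_1(n)},\qquad 1_{B_l(n)}=1_{Y_l(n)}+1_{Y_{l-1}(n)}\quad(l\ge2).$$
There the sum telescopes to $\sum_n1_{Y_\gamma(n)}=b$.

**Counting boxes.** The set $G_r$ consists of $s^{\gamma r+1}$ gaps, and $Z_r$ of at most $2s^{\gamma r}$ gaps. The set $G_r\cup D_r$ consists of the $s^{\gamma r}$ nodes of depth $\gamma r$. The set $Z_r\cup G_r\cup D_r$ consists of the $s^{\gamma r-\gamma+1}$ nodes of depth $\gamma r-\gamma+1$. Taking products partitions each $B_l(n)$ into at most $2^\gamma s^M$ boxes. Each box has a node as its $l$-th side and gaps as its other sides.

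**Forming histograms.** Consider all these boxes for one parity of $l$, and let $p=O(|\Sigma|s^M)$ be their number. Starting from the whole grid, we perform $\gamma$ rounds of cuts. In each round, every cell containing boxes is cut along one coordinate at the ends of those boxes. This adds at most $2p$ cells per round. We choose coordinates in which the sides of the boxes in the cell are pairwise equal or disjoint, so that no box is ever cut:

1. First use all coordinates of the opposite parity. In these, every side is a gap. Afterwards, boxes in a common cell have the same $l$, because for $l<l'$ their sides in coordinate $l+1$ lie in a $Z$-set and a $G$-set, respectively.

2. Next use the remaining coordinates other than $l$. The sides are again gaps. They determine $n_j$ for all $j\ne l$, and hence also $n_l$.

3. Finally use coordinate $l$, where the sides are now distinct nodes of one depth.

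Every box ends up as its own cell. Thus the boxes of each parity are disjoint, and their union has a histogram with at most $2\gamma p+1$ pieces as its indicator.

It follows that $|h|\le1$, and that $h$ is a sum of two histograms with at most $C_0M^{\gamma-1}s^M$ pieces, where $C_0$ depends only on $\gamma$. For sufficiently large $A$, Corollary 8 applies.

### A.3 Choice of parameters

*Proof of the upper bounds in Theorems 3 and 4.* By monotonicity in $K$, we may assume $t\ge\log k$. Let $M$ be the largest multiple of $\gamma$ not exceeding $\log k/(4\gamma\log t)$. If $M<\gamma^2$, the claim follows from $\rho_c\le1$. Otherwise, set
$$s=\Big\lfloor\big(k/(C_0M^{\gamma-1})\big)^{1/M}\Big\rfloor,$$
so that both histograms have at most $k$ pieces. Since $C_0M^{\gamma-1}\le\sqrt k$ and $M\le t$, we have $s\ge\lfloor t^{2\gamma}\rfloor\ge tM^{\gamma-1}$. In particular $s\ge M$, and so
$$s^M\ge\frac{(s+1)^M}{e}\ge\frac{k}{eC_0M^{\gamma-1}}.$$
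Hence $tk/s^{M+1}=O(1)$, and (1) gives $\rho_c(k,tk)=O(M^{1-\gamma})$, as required.

For $\gamma=2$, we can use the example of Section 3 with $C_0=3$. Then $A=s^{O(1)}$, so $d_1\le2A^M=k^{O(1)}$. □

### A.4 Unbounded overlap

*Proof of Proposition 6.* Let $N=2^M$. Use the comb with $s=2$ and $W_i=A^{M-i}$, and let $\Sigma=\{(i,j):i+j=M-2\}$. Label the nodes of depth $M$ as $x_z$, $z\in\{0,1\}^M$, in lexicographic order. Write $\bar z$ for the reversal of $z$, and put
$$h(x,y)=\sum_z(-1)^{z_1+\dots+z_M}\,1[x>x_z]\,1[y>x_{\bar z}].$$

If $a(x)=i<M$, then $\{z:x_z<x\}$ is a disjoint union of sets specified by prefixes of length at most $i+1$. Exactly one prefix has length $i+1$ if $x$ lies in the second gap of its node, and none does otherwise. The same holds for $y$ with suffixes. The signs cancel over any set of strings in which some digit is left free.

So $h=0$ where $a(x)+a(y)<M-2$. On $\{a\in\Sigma\}$, we have $|h|=1$ at one quarter of the points and $h=0$ at the others. The restriction $b$ of $h$ to this set therefore has $\|b\|^2=(M-1)2^{M-4}V$. All remaining points are light and $|h|\le N$, so $\|h-b\|^2\le V$ for large $A$. Lemma 7 now gives
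$$\frac{\langle h,1_R\rangle^2}{|R|}=O(V)=O\!\left(\frac{\|h\|^2}{N\log N}\right).$$
This bound survives padding the grid with zeros. A Haar function is constant on at most four rectangles partitioning its support, so each squared Haar coefficient is also $O(V)$. □

## B Proof of the decomposition for bounded overlap

We prove Proposition 10. Write $h=\sum_R\alpha_R1_R$ with at most $N=ck$ rectangles $R=J_R\times L_R$, at most $c$ of which contain any point.

In Lemma 9, a rectangle can contribute at every level of the tree. We avoid this in two ways. Sampling columns removes rectangles that are much narrower than the current scale. Sampling rows removes most of the wide rectangles, and bounded overlap ensures that the resulting correction has small size.

### B.1 The construction

A *breakpoint* is a position between adjacent columns at which some $J_R$ starts or ends. An interval is *plain* if it has no interior breakpoint.

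Define nested partitions $\mathcal I_0,\mathcal I_1,\dots$ of the $x$-axis, starting from the whole axis. Plain intervals are kept. Every other interval is cut at a median breakpoint and on both sides of a middle column. It thus has at most four children, each with at most half its length and half its breakpoints. Each non-plain interval uses up a breakpoint, so there are at most $2N$ of them over all levels.

Let $r_0$ be least such that $m=2^{r_0}T\ge\log_2(2N)+1$, and put $q=r_0+1=O(T)$. All intervals in $\mathcal I_m$ are plain. Let $\Pi_j$ average each row over the intervals in $\mathcal I_j$. Then $\Pi_mh=h$, and $h_0=\Pi_0h$ satisfies Property 1.

The nodes of our binary tree are blocks of levels $\beta=(p,p']$. The root is $(0,m]$, and blocks are halved until they have length $T$. Put $F_\beta=\Pi_{p'}-\Pi_p$. This orthogonal projection acts separately on each row of each *strip* $I\times[d_1]$ with $I\in\mathcal I_p$. For an internal node, it is the orthogonal sum of the projections of the two children.

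We define a random array $h_\beta$ from the array $g$ of the parent of $\beta$, with $g=h$ at the root. All choices use fresh randomness.

1. **Columns.** In each interval of $\mathcal I_{p'+q}$, choose a uniform column of $g$ and copy it across the interval. Call the result $g'$.

2. **Rows.** Cut each strip into the horizontal *slabs* defined below. In each slab, choose a uniform row of $g'$ and copy it across the slab. The result is $h_\beta$.

Inductively, on the strip over $I$ we have
$$g'(x,y)=h(\xi(x),\pi(y)),\qquad h_\beta(x,y)=h(\xi(x),\pi(\tau(y))).$$
Here $\xi$ composes the column choices so far, $\pi$ composes the earlier row choices, and $\tau$ is the new row choice. All three maps are nondecreasing. Hence each $R$ appears in these arrays, within the strip, as a possibly empty rectangle, which we call its *trace*. Moreover, $\xi$ sends each interval of $\mathcal I_{p'+q}$ to a uniformly distributed column of that interval, since it composes uniform choices in nested partitions.

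Call $R$ *inner* for $(\beta,I)$ if $I$ is not plain, $J_R\subseteq I$, and $J_R$ meets the range of $\xi$. Let $\sigma_{\beta,I}$ count the inner rectangles. We cut the strip at the horizontal sides of their traces in $g'$. This defines the slabs, of which there are at most $2\sigma_{\beta,I}+1$.

Finally, set $u_\beta=F_\beta(g'-h_\beta)$, and set $v_\beta=F_\beta h_\beta$ at the leaves. Conditionally on the ancestors of $\beta$,
$$\mathbb E[u_\beta+F_\beta h_\beta]=F_\beta\Pi_{p'+q}\,g=F_\beta g.$$
Telescoping over the tree gives the representation in Proposition 10.

### B.2 Energy bounds

Both copying steps preserve the expected squared norm, so $\mathbb E\|h_\beta\|^2=\|h\|^2$. The row step also preserves the expected squared norm after applying $F_\beta$.

For the column step, condition on the ancestors and let $Z=g'-\Pi_{p'+q}\,g$. In a fixed row $y$, the array $Z$ takes independent mean-zero values $Z_{I'}$ on the intervals $I'\in\mathcal I_{p'+q}$. If $I'$ is plain, then $Z_{I'}=0$. Otherwise, $|I'|\le2^{-q}|I''|$ for the interval $I''\in\mathcal I_{p'}$ containing it. Hence
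$$\mathbb E\sum_{x\in I''}(\Pi_{p'}Z)(x,y)^2=\frac1{|I''|}\sum_{I'\subseteq I''}|I'|^2\,\mathbb EZ_{I'}^2\le2^{-q}\sum_{x\in I''}g(x,y)^2.$$
Since $F_\beta g'=F_\beta g+F_\beta Z$ and $\|F_\beta Z\|\le\|\Pi_{p'}Z\|$, it follows that
$$\mathbb E\|F_\beta h_\beta\|^2=\mathbb E\|F_\beta g'\|^2\le\mathbb E\|F_\beta g\|^2+2^{-q}\|h\|^2.$$
Summing over generation $r$ and using orthogonality of siblings, we obtain by induction
$$\mathbb E\sum_\beta\|F_\beta h_\beta\|^2\le\Big(1+\sum_{i\le r}2^{i-q}\Big)\|h\|^2\le2\|h\|^2.$$
Together with $\|u_\beta\|^2\le2\|F_\beta g'\|^2+2\|F_\beta h_\beta\|^2$, this proves the energy bounds in Properties 2 and 3.

### B.3 Size bounds

The arrays $u_\beta$ and $v_\beta$ vanish on strips over plain intervals. All sums over $I$ below therefore range over non-plain intervals. Each generation has at most $2N$ such pairs $(\beta,I)$.

**Inner rectangles.** Fix $R$ and a generation. Let $j$ be the last level at which $J_R$ lies in a non-plain interval. If there is no such level, then $R$ is never inner. Otherwise, it can be inner for $\beta=(p,p']$ only if $p\le j$, and then only in one strip.

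At most $2+q/T=O(1)$ blocks of the generation satisfy $p\le j<p'+q$. If $p'+q\le j$, then $J_R$ occupies at most a $2^{p'+q-j}$ fraction of its interval in $\mathcal I_{p'+q}$. So it meets the range of $\xi$ with at most that probability, and these probabilities sum to at most 2. Thus each generation satisfies
$$\mathbb E\sum_{\beta,I}(\sigma_{\beta,I}+1)=O(N).\tag{3}$$

**Active rectangles.** Call $R$ *active* for $(\beta,I)$ if its trace in $h_\beta$ is nonempty and narrower than $I$. The projection $F_\beta$ annihilates all other traces. Let $\nu_\beta$ be the number of active pairs $(R,I)$.

If a rectangle is not inner and has a nonempty trace, then $J_R$ contains the first or last column of $I$. By bounded overlap, *each row of $h$ meets at most $2c$ such rectangles*. Within the strip, $h_\beta$ uses at most $2\sigma_{\beta,I}+1$ rows of $h$. So at most $\sigma_{\beta,I}+2c(2\sigma_{\beta,I}+1)$ rectangles are active there. By (3), each generation satisfies
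$$\mathbb E\sum_\beta\nu_\beta=O(k).\tag{4}$$

**The arrays $u_\beta$.** Within a strip, a row of $u_\beta$ is $F_\beta$ applied to the difference of two rows of $g'$ from the same slab. The inner rectangles cancel in this difference. At most $4c$ rectangles remain, each contributing a multiple of the indicator of a prefix or suffix of $I$. The projection $F_\beta$ maps such an indicator to a function with at most two jumps on $I$. Hence the row has at most $8c+1$ constant runs on $I$.

Let $e_I$ count the traces in $g'$ that are nonempty and narrower than $I$. As $y$ varies, the row of $u_\beta$ changes only at a horizontal side of one of these traces or at a slab boundary. Therefore
$$\operatorname{size}(u_\beta)\le(8c+1)\sum_I(2e_I+2\sigma_{\beta,I}+1).$$

At the root, $e_I\le N$. Elsewhere, a rectangle counted by $e_I$ is active in the parent strip containing $I$. After the column step, its trace in that parent strip has a vertical side strictly inside $I$. It is thus counted for at most two intervals $I$ within that strip, which gives $\sum_Ie_I\le2\nu_{\operatorname{parent}(\beta)}$. Now (3) and (4) complete the proof of Property 2.

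**The arrays $v_\beta$.** For a leaf $\beta$, each interval of $\mathcal I_p$ contains at most $4^T$ intervals of $\mathcal I_{p'}$. The rows of $v_\beta$ change only at horizontal sides of active traces, and $v_\beta$ vanishes on strips without active traces. So $\operatorname{size}(v_\beta)\le3\cdot4^T\nu_\beta$, and (4) completes the proof of Property 3.

For Property 4, use the orthogonal decomposition
$$v_\beta=\sum_{j=p+1}^{p'}(\Pi_j-\Pi_{j-1})h_\beta.$$
Consider an interval of $\mathcal I_{j-1}$ with $e$ vertical sides of active traces strictly inside it. Above this interval, the $j$-th term vanishes if $e=0$, and otherwise has size at most $4(2e+1)\le12e$. Each of the $T$ terms therefore has size at most $24\nu_\beta$. By (4), the expected total size is $O(Tk)$. □
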